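# Gradual Shape Polymorphism with Assertions Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A best-effort shape checker cannot always infer the shapes at which a shape-polymorphic function is used. We ask whether a run-time cast can replace the missing instantiation in the target language of Hattori, Kobayashi and Sato, which has assertions but no mutable state or exception handlers. We treat the function as a black box that runs when fully applied and whose code does not mention its shape parameters. We show that every prenex type scheme has a simply typed cast that prevents shape mismatches and satisfies the dynamic gradual guarantee. The cast re-executes the function from inside its own callbacks.

Our main result is that this re-execution is unavoidable. For functions that apply a given layer $n$ times, with unbounded sizes and ranks, the optimal worst-case number of executions is exactly $n+1$ for an unknown output shape, $2^n$ for an unknown stride, and $\lfloor e\cdot n!\rfloor$ for an unknown broadcast shape. For every scheme of this one-layer form, the optimal polynomial degree is a mistake bound from online learning, provided that casts may use noncomputable first-order primitives.

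## 1 Introduction

**Unknown Instantiations and Their Difficulties.** Functions in deep learning libraries often take a layer, that is, a function from tensors to tensors, as an argument. Consider a function that applies a layer to several batches, adds the outputs, and returns an integer score. It works for any output shape as long as all outputs agree, so its type scheme is

$$\forall S.\ (\texttt{tensor}\to\texttt{tensor}(S))\to\texttt{int}.$$

The shape checker GraTen of Hattori, Kobayashi and Sato [5] infers refinement types in a best-effort manner and inserts assertions where inference falls short. Its monomorphic type system satisfies the gradual guarantee [11]. Polymorphism causes a difficulty, which its authors point out [5, Appendix A]. If the layer is too complicated, inference does not find $S$, and a wrong guess makes a safe program fail.

Their remedy is to compile a second, monomorphic copy of the function. This requires the body of the function, whereas a library may be known only through its signature. A more modular solution would be a *cast*: a wrapper, determined by the scheme alone, that protects the library from mismatches and succeeds whenever some instantiation would have succeeded.

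Such a wrapper is easy to write with mutable state, because it can remember the first shape it sees. The design of [5] relies on assertions alone, and an assertion about one output of the layer cannot refer to the output of an earlier call. This paper determines how far that design can be taken.

**Overview of Our Results.**

*Casting by Replay.* A cast exists in spite of this obstacle. For the scheme above, it is the following program.

```
let cast f g =
  f (fun x ->
       let u = g x in
       let _ = f (fun x' -> let v = g x' in
                            assert (v.shape = u.shape); v) in
       u)
```

Before an output `u` is handed to the library `f`, the whole call is replayed with $S$ set to the shape of `u`. The language is deterministic, so the replay sees every output that the outer run has seen or will see. We generalize this construction to prenex schemes of any order.

*Exact Lower Bounds.* If the library applies the layer $n$ times, the cast above runs the library $n+1$ times. For other schemes, replays must themselves be replayed. We prove that no cast does better. The table gives the optimal worst-case number of runs, where $x$ is the input of the layer and $y$ is its output.

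| Unknown parameter | Predicate on $y$ | Optimal number of runs |
|---|---|---|
| output shape $S$ | $y.\texttt{shape}=S$ | $n+1$ |
| broadcast shape $S$ of fixed rank $k$ | $\texttt{broadcast}(y.\texttt{shape},S)=S\wedge\texttt{len}(S)=k$ | $\Theta(n^k)$ |
| stride $s$ | $y.\texttt{shape}=[\texttt{nth}(0,x.\texttt{shape})/s]$ | $2^n$ |
| broadcast shape $S$ | $\texttt{broadcast}(y.\texttt{shape},S)=S$ | $\lfloor e\cdot n!\rfloor$ |

The third predicate is the result type of the layer `f` in the running example of [5].

*Casts as Learners.* The lower bounds have a common explanation. Certain runs started by a cast are implicitly committed to a guess about the parameters, and every output that refutes the guess forces a nested run. Every cast therefore contains an online learner. Having no memory, it pays for every order in which the learner could make its mistakes.

Our contributions are as follows.

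1. A cast for every prenex scheme, with proofs of safety and of the dynamic gradual guarantee (Section 3).
2. The optimal bounds in the table (Section 4.2 and Corollary 2).
3. For schemes that take one layer and return an integer, a characterization of the optimal polynomial degree. Its upper bound may need a noncomputable primitive (Section 4.3).
4. A proof that such a scheme has a cast typable in the refinement type system of [5] exactly when it has a most general instance (Section 4.4). None of the schemes in the table has one.

## 2 Casts for Unknown Instantiations

In this section, we recall the target language and define casts and their cost.

### 2.1 Target Language

We use the call-by-value target language of [5], omitting type annotations.

$$
\begin{aligned}
v &::= \text{constant}\mid x\mid \lambda x.N\mid \texttt{fix}(f,x,N)\\
N &::= v\mid N\,v\mid \texttt{let}\ x=N\ \texttt{in}\ N\mid \texttt{if}\ v\ \texttt{then}\ N\ \texttt{else}\ N\mid \mathbf{assert}(\varphi);N\\
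\tau &::= \{x:B\mid\varphi\}\mid x{:}\tau\to\tau
\qquad\qquad B::=\texttt{bool}\mid\texttt{int}\mid\texttt{int list}\mid\texttt{tensor}
\end{aligned}
$$

Sequencing and general application abbreviate `let`. Closed predicates are decidable, and they see a tensor only through its shape. Division is integer division, and an equation with an undefined subterm is false.

We assume that primitives are first-order and deterministic. They include a total equality test on base values and suffice to program all computable functions on integers and shapes. Tensor sizes are positive, and there are infinitely many tensors of each shape.

A closed simply typed term of base type has one of four *outcomes*. It returns a particular value, ends in `error` because an assertion fails, diverges, or gets *stuck* because a primitive is applied outside its domain. A shape mismatch is a stuck term.

We use the following properties of the type system of [5, Section 2 and Appendix B], under its assumption that constants are correctly typed.

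- **(T1)** Reduction and substitution of well-typed values preserve types. A closed well-typed term does not get stuck, and a closed value of type $\{x:B\mid\varphi\}$ satisfies $\varphi$.
- **(T2)** In $\mathbf{assert}(\varphi);N$, the term $N$ is typed with $\varphi$ added to the logical context. Subtyping of base types is implication under the context. In an unsatisfiable context, a primitive can therefore be applied to tensors of any shapes.

### 2.2 Libraries and Monitors

A *scheme* has the form $\forall\theta.\tau$, where $\theta$ is a tuple of variables of base type. We write $c$ for a tuple of values for $\theta$, and $\lfloor\tau\rfloor$ for $\tau$ with all predicates replaced by `true`.

A *library* is a closed value $F$ that has type $\tau$ in the environment declaring $\theta$. Its code may contain assertions but does not mention $\theta$. It thus has type $\tau[c/\theta]$ for every $c$.

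A *client* is a term $C$ of base type that is well typed under $z:\lfloor\tau\rfloor$. Let $\vec a$ be a full list of arguments for $\tau$, so that $z\,\vec a$ has base type. We write $C[V]$ for $C$ with $\lambda\vec a.V\,\vec a$ substituted for $z$. Like a primitive, a library is thus entered when it has all its arguments.

A monitor reports the base values that flow into the library to a *hook* $k$.

$$
\begin{aligned}
\mathit{Out}^k_{\{x:B\mid\varphi\}}&=\lambda x.\,x &
\mathit{Out}^k_{x:\sigma\to\sigma'}&=\lambda f.\lambda x.\ \texttt{let}\ x=\mathit{In}^k_\sigma\,x\ \texttt{in}\ \mathit{Out}^k_{\sigma'}(f\,x)\\
\mathit{In}^k_{\{x:B\mid\varphi\}}&=\lambda x.\,k\langle\varphi\rangle;x &
\mathit{In}^k_{x:\sigma\to\sigma'}&=\lambda f.\lambda x.\ \texttt{let}\ x=\mathit{Out}^k_\sigma\,x\ \texttt{in}\ \mathit{In}^k_{\sigma'}(f\,x)
\end{aligned}
$$

Here $\langle\varphi\rangle$ computes a code for $\varphi$ with the current values and shapes of its program variables filled in. The result is a predicate on $\theta$ alone, which we call an *observation*. A set of observations is *satisfiable* if some $c$ makes all of them true.

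Let $I_c$ be $\mathit{Out}^k_\tau$ with each $k\langle\varphi\rangle$ replaced by the *check* $\mathbf{assert}(\varphi[c/\theta])$. This is the wrapper that [5] generates for the known instantiation $c$, without its trivial assertions. It has type $\tau[c/\theta]\to\lfloor\tau\rfloor$ by [5, Lemma 1], whose proof does not use the satisfiability premise of consistent subtyping.

### 2.3 Casts and Their Cost

**Definition 1.** A *cast* for $\forall\theta.\tau$ is a closed term $W$ of simple type $\lfloor\tau\rfloor\to\lfloor\tau\rfloor$ such that the following hold for every library $F$ and client $C$.

- **(S)** $C[W\,F]$ does not get stuck.
- **(G)** For every $c$, either $C[I_c\,F]$ ends in `error`, or it has the same outcome as $C[W\,F]$.

Condition (G) is the dynamic gradual guarantee for forgetting the instantiation $c$.

A *run* is a full application of $F$ made by $W$. We define $\mathrm{cost}_W(n)$ as the supremum of the number of runs in the evaluation of $W\,F\,\vec a$. The supremum ranges over libraries $F$ and closed well-typed arguments $\vec a$ such that, for some $c$, the call $I_c\,F\,\vec a$ returns after at most $n$ checks. Only correct calls are charged.

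## 3 Gradual Guarantee by Replay

Our cast is parameterized by a strategy for guessing the instantiation. A *guide* consists of two first-order procedures on finite sets $K$ of observations.

- The procedure $\mathit{solve}\ K$ returns if $K$ is satisfiable. Otherwise it ends in `error` or diverges.
- For satisfiable $K$, the second procedure decides membership in a set $H(K)\supseteq K$ of observations, all of whose finite subsets are satisfiable.

Every scheme has a computable *standard guide*. It enumerates tuples until it finds the first $c$ that satisfies $K$, and takes $H(K)$ to be the observations true at $c$.

The *replay cast* of a guide is $W_H=\lambda F.\lambda\vec a.\,\mathit{run}\ \varnothing$, where

$$
\begin{aligned}
\mathit{run}\ K&=\mathit{solve}\ K;\ \mathit{Out}^{k_K}_\tau\,F\,\vec a,\\
k_K\ o&=\texttt{if}\ o\in H(K)\ \texttt{then}\ 0\ \texttt{else}\ (\mathit{run}\ (K\cup\{o\});\ 0).
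\end{aligned}
$$

Fix closed simply typed arguments $\vec a$. The *free run* is the evaluation of $\mathit{Out}^k_\tau\,F\,\vec a$ with a hook that does nothing. Its *trace* is the finite or infinite sequence $o_1,o_2,\dots$ passed to this hook. Results of hooks are discarded, so a run with any other hook follows the free run for as long as that hook keeps returning. In particular, $I_c\,F\,\vec a$ has the outcome of the free run if $c$ satisfies the whole trace, and ends in `error` otherwise.

**Lemma 1.** *If every finite prefix of the trace is satisfiable, then $W_H\,F\,\vec a$ has the outcome of the free run. Otherwise it ends in `error` or diverges, and it ends in `error` if $\mathit{solve}$ always terminates.*

*Proof.* Suppose first that the trace is finite and that its set $T$ of observations is satisfiable. Let $r$ be the outcome of the free run. We show by induction on $|T\setminus K|$ that $\mathit{run}\ K$ has outcome $r$ for all $K\subseteq T$. Since $K\subseteq H(K)$, every nested run has a strictly larger argument, and so has outcome $r$. If $r$ is a value, all hooks return and $\mathit{run}\ K$ returns $r$. If not, either the first nested run propagates $r$, or there is no nested run and $\mathit{run}\ K$ follows the free run.

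Suppose next that the trace is infinite and all its finite prefixes are satisfiable. Every call to $\mathit{solve}$ returns. No run reaches the end of the free run, so no run returns, fails or gets stuck. The call diverges, as does the free run.

Finally, suppose that the set $T$ of observations in some prefix is unsatisfiable. For satisfiable $K\subseteq T$, some member of $T$ lies outside $H(K)$. At the first such observation $o$, the run starts $\mathit{run}\ (K\cup\{o\})$, and $o\in T\setminus K$. After finitely many nestings, $\mathit{solve}$ receives an unsatisfiable set. ∎

The next two lemmas pass from single calls to arbitrary clients, including those whose arguments call the library again. Their proofs are in Appendix A. We write $N\preceq N'$ if $N$ ends in `error` or has the same outcome as $N'$.

**Lemma 2.** *Let $V_1,V_2$ be closed. If $V_1\,\vec a\preceq V_2\,\vec a$ for all closed simply typed values $\vec a$, then $C[V_1]\preceq C[V_2]$ for every simply typed $C$ of base type.*

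**Lemma 3.** *For every library $F$ and client $C$, the term $C[W_H\,F]$ does not get stuck.*

A *mistake sequence* of a satisfiable trace is a possibly empty sequence of positions $i_1,\dots,i_j$ such that $o_{i_l}\notin H(\{o_{i_1},\dots,o_{i_{l-1}}\})$ for every $l$.

**Theorem 1 (Replay).** *For every scheme and guide, $W_H$ is a cast. On a call that returns, its runs correspond bijectively to the mistake sequences of the trace. For $n\ge1$,*

$$\mathrm{cost}_{W_H}(n)\le\sum_{j=0}^n\frac{n!}{(n-j)!}=\lfloor e\cdot n!\rfloor .$$

*If all mistake sequences have length at most $d$, the cost is $O(n^d)$.*

*Proof.* Lemma 3 gives (S). Lemma 1 gives $I_c\,F\,\vec a\preceq W_H\,F\,\vec a$, so Lemma 2 gives (G).

In a call that returns, every $\mathit{run}\ K$ traverses the whole trace and starts one nested run at each position whose observation is outside $H(K)$. This gives the bijection. The positions of a mistake sequence are distinct because $K\subseteq H(K)$, which gives the bounds. ∎

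**Corollary 1.** *If $\theta$ consists of $k$ integers and all observations are conjunctions of linear equations in $\theta$, there is a computable cast of cost $O(n^k)$.*

*Proof.* Let $H(K)$ be the set of observations implied by $K$ over the integers, which is decidable. Each mistake lowers the dimension of the affine hull of the integer solutions of $K$. ∎

## 4 Lower Bounds

We now consider arbitrary casts. A cast may call the layer on inputs of its own, pass invented outputs to the library, and use any first-order primitives, computable or not. We work with *layer schemes*

$$\forall\theta.\ (x{:}\texttt{tensor}\to\{y:\texttt{tensor}\mid\varphi\})\to\texttt{int}.$$

For these schemes, the number of checks is the number of applications of the layer.

### 4.1 Every Cast Contains a Learner

Fix a layer scheme and a cast $W$. A *sample* is a pair $\alpha=(x,u)$ of an input tensor and an output tensor. Its observation is $\varphi$ with their shapes filled in. A *script* is a finite sequence of samples with pairwise distinct inputs. It is satisfiable if its set of observations is.

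For a script $p=(x_1,u_1)\cdots(x_r,u_r)$, let $g_p$ be the layer that maps $x_i$ to $u_i$ and fails an assertion on every other input. Let

$$
\begin{aligned}
F_p[N]=\lambda g.\ &\texttt{let}\ y_1=g\,x_1\ \texttt{in}\ \mathbf{assert}(y_1.\texttt{shape}=u_1.\texttt{shape});\ \cdots\\
&\texttt{let}\ y_r=g\,x_r\ \texttt{in}\ \mathbf{assert}(y_r.\texttt{shape}=u_r.\texttt{shape});\ N.
\end{aligned}
$$

Let $\mathit{bad}$ be a term of simple type `int` that gets stuck by adding tensors of shapes $[2]$ and $[3]$. Applying Definition 1 to the client $z\,g_p$ gives two facts.

- **(F1)** If $p$ is satisfiable, then $W\,F_p[b]\,g_p$ returns $b$ for every integer $b$. This follows from (G).
- **(F2)** If $p$ is unsatisfiable, then $W\,F_p[\mathit{bad}]\,g_p$ does not get stuck. Indeed, $\mathit{bad}$ is typed in an unsatisfiable context. Hence $F_p[\mathit{bad}]$ is a library by (T2), and (S) applies.

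**Probes.** Let $N$ be a term of base type whose free variables are among $f$ and $g$, which stand for the library and the layer. To *probe $N$ under $p$*, we reduce it with $f$ and $g$ as opaque values and with the additional rules $g\,x_i\to u_i$.

The probe *returns* $v$ if it reaches a value $v$. It *calls* $h$ if it reaches $E[f\,h]$ for an evaluation context $E$. In all other cases it *fails*. This includes divergence and applying $g$ to an input outside $p$. Since the language is pure and primitives are first-order, the following hold.

- **(P1)** A probe that returns or calls under $p$ has the same result under every script that contains the samples of $p$.
- **(P2)** For every $F$, the evaluation of $N[F/f,g_p/g]$ begins by following the probe under $p$. If the probe fails, this evaluation does not return.

Probe $W\,f\,g$ under the empty script $\varepsilon$. By (F1) with $b=0$ and $b=1$, the probe can neither fail nor return. So it calls some $h_0$.

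**Descents.** We say that $h$ *answers* $(x,u)$ under $p$ if the probe of $h\,x$ under $p$ returns a tensor with the shape of $u$.

The *descent* of a satisfiable script $p$ starts at $h_0$. If the current $h$ answers all samples of $p$ under $p$, the descent stops. Otherwise, let $(x,u)$ be the first sample that it does not answer. The probe of $h\,x$ calls some $h'$, and we record $x$ and continue from $h'$.

This is well defined because the descent follows the evaluation of $W\,F_p[0]\,g_p$, which returns by (F1). A failed probe, an output of the wrong shape, or an infinite descent would each prevent it from returning. We write $h(p)$ for the last layer of the descent and $A(p)$ for the sequence of recorded inputs.

Let $p$ be satisfiable, and let $p\alpha$ be a script, satisfiable or not. We call $\alpha$ *silent at $p$* if $h(p)$ answers $\alpha$ under $p\alpha$. The next lemma says that the silent samples behave like a guess about $\theta$.

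**Lemma 4.** *If $\alpha_1,\dots,\alpha_r$ are silent at $p$ and have distinct inputs, then $p\alpha_1\cdots\alpha_r$ is satisfiable.*

*Proof.* Suppose that $p'=p\alpha_1\cdots\alpha_r$ is unsatisfiable, and evaluate $W\,F_{p'}[\mathit{bad}]\,g_{p'}$. Each run of this library begins with the calls and assertions for $p$. By (P1) and (P2), the evaluation follows the descent of $p$ and starts a run with layer $h(p)$. By (P1), this layer answers every sample of $p'$ under $p'$. The run therefore reaches $\mathit{bad}$, contradicting (F2). ∎

A satisfiable script is *loud* if none of its samples is silent at the prefix preceding it. The empty script is loud.

**Lemma 5.** *Let $P$ be a satisfiable script with $n$ samples. Then $\mathrm{cost}_W(n)$ is at least the number of loud scripts that can be formed from samples of $P$, in any order.*

*Proof.* Suppose that $p\alpha$ is satisfiable and that $\alpha=(x,u)$ is not silent at $p$. By (P1), the descent of $p\alpha$ follows that of $p$ up to $h(p)$, where the first unanswered sample is $\alpha$. Thus $A(p)\,x$ is a prefix of $A(p\alpha)$.

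Take two distinct loud scripts formed from $P$, and let $p$ be their longest common prefix. If both continue beyond $p$, they continue with different inputs, so their images under $A$ differ just after $A(p)$. If one of them is $p$, the image of the other is longer than $A(p)$. Hence $A$ is injective on these scripts.

Let $x_1,\dots,x_n$ be the inputs of $P$, and consider the library

$$G_P=\lambda g.\ g\,x_1;\ \cdots;\ g\,x_n;\ 0.$$

For $c$ satisfying $P$, the call $I_c\,G_P\,g_P$ returns after $n$ checks. So $W\,G_P\,g_P$ returns by (G). Every run in this evaluation therefore completes, and applies its layer once to each $x_i$.

Give the first run the empty address. If a run has address $A$, give the address $A\,x$ to the first run, if any, that starts while its layer is being applied to $x$. An address is determined by the chain of enclosing runs, so distinct addresses belong to distinct runs. For every script $p$ formed from $P$, induction along its descent, using (P1) and (P2), shows that some run has address $A(p)$. ∎

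### 4.2 Exact Bounds

Recall that $\texttt{broadcast}(S',S)=S$ holds when $S'$ is no longer than $S$ and, with the two lists aligned on the right, each size in $S'$ is $1$ or equals the corresponding size in $S$.

**Theorem 2 (Exact cost).** *Consider the layer schemes with the following predicates and functions $R$.*

1. $y.\texttt{shape}=S$, *with* $R(n)=n+1$.
2. $y.\texttt{shape}=[\texttt{nth}(0,x.\texttt{shape})/s]$, *with* $R(n)=2^n$.
3. $\texttt{broadcast}(y.\texttt{shape},S)=S$, *with* $R(n)=\lfloor e\cdot n!\rfloor$.

*In each case, every cast $W$ has $\mathrm{cost}_W(n)\ge R(n)$ for all $n\ge1$, and one computable cast attains equality for all $n\ge1$.*

*Proof.* **Case 1.** One observation determines $S$. With the standard guide, mistake sequences thus have length at most one, and Theorem 1 gives the upper bound.

For the lower bound, take $2n$ samples with distinct inputs, of which $n$ have output shape $[2]$ and $n$ have output shape $[3]$. By Lemma 4, one of the two groups contains no sample silent at $\varepsilon$. Its $n$ singletons and $\varepsilon$ are loud, and Lemma 5 applies.

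**Case 2.** Each observation holds on an interval of positive integers. Let the guide guess the least positive $s$ that satisfies $K$. On a trace satisfied by $s^*$, the guess is at most $s^*$. An observation that refutes the guess therefore has its least solution above the guess. Least solutions thus increase strictly along a mistake sequence. Each set of positions gives at most one such sequence, so there are at most $2^n$.

For the lower bound, put $q=2^n$ and $M=4q^n$. For $0\le i\le n$ and an integer $b$ with $q^i\le b<2q^i$, define the real interval

$$J(i,b)=\left(\frac{Mq^i}{b+1},\ \frac{Mq^i}{b}\right].$$

A sample with input shape $[Mq^i]$ and output shape $[b]$ is satisfied by exactly the integers in $J(i,b)$. The interval has length at least $M/(4q^i)\ge1$, so it contains an integer. Moreover, $J(i-1,b)$ is the disjoint union of the intervals $J(i,qb+t)$ for $0\le t<q$.

Starting from $b_0=1$, we choose samples $\alpha_1,\dots,\alpha_n$, where $\alpha_i$ has input shape $[Mq^i]$ and output shape $[b_i]$. At step $i$, take $q$ candidates with distinct inputs, one for each value $b_i=qb_{i-1}+t$. No two candidates are jointly satisfiable. By Lemma 4, at most one of them is silent at any given subsequence of $\alpha_1\cdots\alpha_{i-1}$. There are $2^{i-1}<q$ subsequences, so we can choose $\alpha_i$ to be silent at none.

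The chosen intervals are nested, so $P=\alpha_1\cdots\alpha_n$ is satisfiable. All its $2^n$ subsequences are loud, and Lemma 5 applies.

**Case 3.** Theorem 1 gives the upper bound. For the lower bound, put $q=\lfloor e\cdot n!\rfloor$. For $1\le i\le n$ and $2\le t\le q+1$, take a sample $\alpha_{i,t}$ whose output has rank $n$, with size $t$ at position $i$ and size $1$ elsewhere. Let all these samples have distinct inputs. Two samples with the same $i$ are not jointly satisfiable.

Choose $t_1,\dots,t_n$ independently and uniformly, and put $\alpha_i=\alpha_{i,t_i}$. The script $P=\alpha_1\cdots\alpha_n$ is satisfied by $S=[t_1;\dots;t_n]$.

Fix a nonempty sequence $i_1,\dots,i_j$ of distinct indices. Given $t_{i_1},\dots,t_{i_{j-1}}$, Lemma 4 shows that at most one value of $t_{i_j}$ makes $\alpha_{i_j}$ silent at $\alpha_{i_1}\cdots\alpha_{i_{j-1}}$. This event therefore has probability at most $1/q$. There are $q-1$ such sequences, so some choice avoids all these events. For that choice, all $q$ scripts formed from $P$ are loud, and Lemma 5 applies. ∎

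*Remark 1.* In Case 3, large sizes are needed only for exactness. If each $t_i$ is drawn from $\{2,3\}$, the same conditioning shows that each ordering of $P$ is loud with probability at least $2^{-n}$. Outputs of rank $n$ with at most three elements thus already force $n!/2^n$ runs.

### 4.3 The Optimal Polynomial Degree

We define the *conflict depth* $\delta(K)\in\{-1,0,1,\dots,\infty\}$ of a finite set of observations as follows.

- $\delta(K)\ge0$ if and only if $K$ is satisfiable.
- $\delta(K)\ge j+1$ if and only if $K$ is satisfiable and there are observations $o_1,\dots,o_r$ such that $K\cup\{o_1,\dots,o_r\}$ is unsatisfiable while $\delta(K\cup\{o_i\})\ge j$ for each $i$.

In the second clause, every guess that satisfies $K$ is refuted by some $o_i$. So $\delta(\varnothing)$ counts the mistakes that an adversary with finitely many observations can force on a learner.

**Theorem 3 (Optimal degree).** *The following hold for every layer scheme and natural number $d$.*

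1. *If $\delta(\varnothing)\ge d$, every cast has cost $\Omega(n^d)$.*
2. *If $\delta(\varnothing)=d$, some replay cast has cost $O(n^d)$, provided that its guide, which may be noncomputable, is available as a primitive.*

*In particular, no cast has polynomial cost when $\delta(\varnothing)=\infty$.*

*Proof.* (1) Unfolding the definition gives a finite tree whose leaves have depth $d$ and whose edges are labeled with observations. Each branch is satisfiable. At each inner node, the labels above the node together with all its outgoing labels are unsatisfiable. Let $\ell$ be the number of leaves. Attach to each edge $m$ samples with its observation, using distinct inputs throughout the tree.

Suppose that a loud script $p$ takes one sample from each edge on the path to an inner node. By Lemma 4, some outgoing edge of that node has no sample silent at $p$. Each of the $m$ samples on this edge extends $p$ to a loud script.

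By induction, there are at least $m^d$ loud scripts of length $d$. At least $m^d/\ell$ of them follow the same branch, and the $md$ samples on that branch form a satisfiable script. Lemma 5 gives $\mathrm{cost}_W(md)\ge m^d/\ell$. The claim follows because $\ell$ does not depend on $m$ and cost is monotone.

(2) For $0\le\delta(K)<\infty$, let

$$H(K)=\{o\mid\delta(K\cup\{o\})\ge\delta(K)\}.$$

This set contains $K$. An unsatisfiable finite subset of it would witness $\delta(K)\ge\delta(K)+1$, so there is none. Each observation outside $H(K)$ strictly lowers $\delta$. Hence sets of infinite depth are never reached, and mistake sequences have length at most $d$. Theorem 1 applies. ∎

**Corollary 2.** *For fixed $k$, the layer scheme with predicate $\texttt{broadcast}(y.\texttt{shape},S)=S\wedge\texttt{len}(S)=k$ has optimal cost $\Theta(n^k)$, attained by a computable cast.*

*Proof.* At level $i$ of a binary tree, use the two outputs of rank $k$ that have size $2$ or $3$ at position $i$ and size $1$ elsewhere. This shows $\delta(\varnothing)\ge k$.

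For the upper bound, guess the broadcast of $[1;\dots;1]$ with all the output shapes in $K$. On a satisfiable trace, each mistake replaces at least one of the $k$ ones by a larger size. ∎

### 4.4 Well-Typed Casts

The replay cast is only simply typed. Its safety comes from determinism, which refinement typing does not exploit. In [5, Appendix A], parameters are passed explicitly and the translated program is well typed.

Accordingly, a *well-typed cast* is a closed term $W$ of refinement type $(\theta\to\tau)\to\lfloor\tau\rfloor$ such that $W\,(\lambda\theta.F)$ satisfies (G) for every library $F$. Here $\theta\to\tau$ is the dependent function type that takes the parameters.

**Theorem 4.** *A layer scheme has a well-typed cast if and only if some $c_0$ makes every satisfiable observation true.*

*Proof.* Given such a $c_0$, every check that succeeds at some $c$ also succeeds at $c_0$. So $I_c\,F\,\vec a\preceq I_{c_0}F\,\vec a$, and $\lambda f.\,I_{c_0}(f\,c_0)$ is a well-typed cast by Lemma 2.

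Conversely, let $W$ be a well-typed cast. Probe $W\,f\,g$ under $\varepsilon$, treating applications of $f$ to parameters alone as values. As in Section 4.1, the probe reaches a term $E[f\,c_0\,h]$. By preservation, with $f$ and $g$ as constants of their declared types, $h$ has type $x{:}\texttt{tensor}\to\{y:\texttt{tensor}\mid\varphi[c_0/\theta]\}$.

Let $\alpha=(x,u)$ be any satisfiable sample. By (G), the term $W\,(\lambda\theta.F_\alpha[0])\,g_\alpha$ returns, and hence so does its first run. In that run, $h\,x$ must return a tensor with the shape of $u$. By (T1), the observation of $\alpha$ is true at $c_0$. ∎

### 4.5 Discussions

**The Power of State.** Suppose that $\mathit{solve}$ always terminates, as can be arranged for the four schemes in Section 1. A hook with a mutable cell can accumulate the observations and call $\mathit{solve}$ after each one. On every call with pure arguments, this gives the outcome described in Lemma 1 with a single run.

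Even one write-once bit removes most of the cost. Set the bit when a run first returns, and let the hooks of the replay cast do nothing once it is set. At that moment the whole trace is known to be satisfiable, so the outcome is unchanged. Only one chain of nested runs is started, and $\lfloor e\cdot n!\rfloor$ drops to at most $n+1$.

**Scope of the Lower Bounds.** The bounds concern casts that cannot inspect the library or catch a failed assertion. They do not apply to recompiling the library, as [5] does, and they give a reason for that choice.

The expensive execution uses the library $G_P$, which has no assertions or recursion. The proof also needs the cast to be correct for the libraries $F_p[N]$, which contain assertions. We have not proved the bounds for casts that need only handle terminating, assertion-free libraries.

## 5 Related Work

**Gradual Typing with Undetermined Parameters.** The problem studied here comes from Hattori et al. [5, Appendix A], and our monitors are their wrappers with the assertions abstracted. Suwa and Igarashi [12] take another route to shape checking, using staging to perform checks at compile time.

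The closest earlier solution to our problem is the dynamic type inference of Miyazaki, Sekiyama and Igarashi [8]. It instantiates undetermined type variables during reduction and succeeds exactly when some static instantiation does. Lemma 1 gives the analogous property for a call. Their reduction applies each discovered substitution to the whole program, so later casts see what earlier ones have learned. Our results measure the cost of doing without such a mechanism.

**Contracts.** Function wrappers go back to Findler and Felleisen [3]. Temporal contracts [2] relate different calls through a monitor that keeps state. Greenberg [4] studies the space consumed by accumulated dependent contracts. Our lower bounds concern a single wrapper and a single call, and hold for every implementation in the pure language.

**Pure and Impure Programs.** Pippenger [9] gives an online problem that takes linear time with mutation and $\Omega(n\log n)$ time in pure Lisp. Hillerström, Lindley and Longley [6] give a higher-order counting problem that takes $O(2^n)$ time with effect handlers and $\Omega(n2^n)$ time without them. Like the latter result, ours relies on function arguments being opaque, and it says nothing about first-order problems. In that setting it gives an exact factorial gap for an operation that both languages can express.

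The recursion in the replay cast restarts a functional from inside its callback with more knowledge. It resembles the demand-driven bar recursion of Berardi, Bezem and Coquand [1].

**Online Learning.** The guide in Theorem 3(2) adapts Littlestone's standard optimal algorithm [7]. Conflict depth is a form of the finitely branching Set Littlestone dimensions of Raman, Subedi and Tewari [10]. Our contribution here is Lemmas 4 and 5, which extract a learner from an arbitrary cast and realize its different mistake sequences within one execution.

## 6 Conclusion and Future Work

We showed that assertions alone can enforce a prenex shape-polymorphic signature at an unknown instantiation, when the library's code does not depend on the parameters. For basic signatures involving output shapes, strides and broadcasting, we determined the optimal number of executions, which ranges from linear to factorial. Efficient support for such signatures therefore needs something beyond pure black-box wrappers, such as state or access to the library's code.

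Three questions remain.

- Do the lower bounds hold for casts that need only handle terminating, assertion-free libraries?
- What is the optimal degree for schemes other than layer schemes, where some parameters can be read from arguments already in scope?
- Which schemes have casts when the library's own assertions may mention the unknown parameters?

## A Proofs of Lemmas 2 and 3

We regard $z$ as a function constant whose partial applications are values. Evaluating $C[V]$ then means evaluating $C$ with the additional rule $z\,\vec a\to V\,\vec a$. We call a use of this rule a *$z$-call*.

*Proof of Lemma 2.* The relation $\preceq$ on closed terms of base type is transitive and is preserved by evaluation contexts. If both $C[V_1]$ and $C[V_2]$ diverge, we are done. Otherwise, fix $i$ such that $C[V_i]$ halts, and argue by induction on the length of that evaluation, for all simply typed $C$.

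If $C$ has already halted, the outcomes agree. If its next step is not a $z$-call, both sides take that step and the induction hypothesis applies.

Otherwise $C=E[z\,\vec a]$. Put $C'=E[V_i\,\vec a]$, where $E$ and $\vec a$ may still contain $z$. The induction hypothesis gives $C'[V_1]\preceq C'[V_2]$.

- If $i=1$, then $C[V_1]$ reduces to $C'[V_1]$. The assumption at the arguments $\vec a[V_2]$ gives $C'[V_2]\preceq C[V_2]$.
- If $i=2$, then $C[V_2]$ reduces to $C'[V_2]$. The assumption at the arguments $\vec a[V_1]$ gives $C[V_1]\preceq C'[V_1]$.

In both cases, transitivity completes the proof. ∎

*Proof of Lemma 3.* Interpret $z$ by $W_H\,F$. Suppose that some client gets stuck, and choose one whose evaluation has the fewest $z$-calls. Before the first $z$-call, progress and preservation apply with $z$ as a constant of type $\lfloor\tau\rfloor$. So the evaluation reaches a well-typed term $E[z\,\vec a]$.

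The call $W_H\,F\,\vec a$ must return or get stuck. By Lemma 1, it has the outcome of the free run, whose trace is finite and is satisfied by some $c$. Then $I_c\,F\,\vec a$ has the same outcome. It follows that $E[I_c\,F\,\vec a]$ also gets stuck. This term is a client, because $I_c\,F$ has type $\lfloor\tau\rfloor$.

In the evaluation of $W_H\,F\,\vec a$, the innermost run of the first chain of nested runs reproduces the whole free run. That evaluation therefore contains at least as many $z$-calls as the evaluation of $I_c\,F\,\vec a$. The call $z\,\vec a$ itself has been removed, so $E[I_c\,F\,\vec a]$ gets stuck with strictly fewer $z$-calls. This contradicts the choice of the client. ∎
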